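\documentclass[a4paper,12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\renewcommand{\Im}{\operatorname{Im}}
\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\HH}{\mathbb H}
\newcommand{\one}{\mathbf 1}
\newcommand{\diag}{\operatorname{diag}}

\title{The range of passive cable theory:\\ which impedances and power
spectra\\ can dendritic trees approximate?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a recording disagrees with a cable model, the fault may lie with
the theory or with the assumed morphology. We determine which
responses linear passive cable theory can approximate when the
branching, lengths and diameters of the tree are unrestricted. For
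any number of electrically distinct, coupled recording sites, we give
necessary and sufficient conditions on the impedance matrix,
continued to complex frequencies. Apart from a steady-state
inequality and the algebraic identities of a tree, they amount to a
finite system of inequalities on phase angles, which can be solved at
each complex frequency separately. The matrices that satisfy them are
exactly those of cables with distributed Maxwell--Wagner
(``non-ideal'') capacitors. For rational matrices, finitely many
elements suffice, which characterizes the multiport impedances of
grounded RC trees. We also treat noise from independent sources with
a common spectral shape and arbitrary strengths. The gain of the
power spectrum can be approximated on a frequency band if and only if
it is a positive mixture of the Gaussians $e^{-r\omega^2}$. In
particular, ideal capacitors can give $1/f^{2.5}$ scaling on any
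bounded band of positive frequencies, to any accuracy.
\end{abstract}

\section{Introduction}

Cable theory predicts the electrical response of a neuron from its
shape~\cite{Rall}. Experiments often raise the opposite question. A
response has been recorded at a few sites, most of the cell is
unseen, and one wants to know whether \emph{any} passive tree could
have produced it.

This question arises whenever a mismatch with simulations is read as
evidence for new biophysics. B\'edard and Destexhe~\cite{BD} noted
that cortical voltage spectra fall off as $1/f^{2.5}$, whereas their
standard cable models gave exponents above~3. They proposed a
non-ideal membrane, in which a resistance lies in series with the
capacitor. Pettersen et al.~\cite{Pettersen} later computed the
exponents of the standard ball-and-stick model and attributed the
data to $1/f$ current sources. Intracellular impedances have likewise
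been attributed to a non-ohmic medium by some authors~\cite{Gomes}
and to the dendritic tree by others~\cite{Barbour}. These arguments
rely on particular morphologies. To exclude all morphologies at once,
one needs to know the range of the theory.

Parts of this range are classical. For one site, it is described by
the theory of Stieltjes and Krein strings~\cite{KK}. For two sites
and rational responses, the essential condition is that of Fujisawa's
theorem on ladder filters~\cite{Fujisawa}, which is the closest
earlier result. Existence theorems are also known for spectral data
on star graphs of strings~\cite{PRT,Eckhardt}, where the shape is
prescribed. We know of no characterization for several sites on an
unknown tree. Two difficulties appear there. The responses are not
rational, and the paths between electrodes meet at branch points
whose impedances are not measured.

In the present paper, we characterize the nondegenerate limits of the
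responses of passive trees at any number of sites
(Theorem~\ref{main}). The non-ideal capacitor of~\cite{BD} has an
exact role in the answer: it is the element that must be added to
standard cable theory to contain these limits, and it adds nothing
else. We then describe the power spectra that independent sources
with a common spectral shape can produce (Theorem~\ref{psd}).

\section{Materials and Methods}

We consider linear passive cables with ohmic cytoplasm, sealed ends
and an isopotential exterior. Fix a time constant $\tau>0$ and use
the variable $z=1+i\omega\tau$, continued to
$\Omega=\mathbb C\setminus(-\infty,0]$. The upper half-plane is
$\HH$, the vector of ones is $\one$, and $\succeq0$ means positive
semidefinite. Logarithms, square roots and arguments of zero-free
functions are always continued from the positive axis, where these
functions are positive. Arguments are never reduced modulo $2\pi$.

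Distance along a cable is measured by axial resistance. A \emph{cell}
is a finite metric tree $\mathcal T$, possibly a point, together with
a finite nonzero positive measure $\nu$ on $\mathcal T\times[0,1]$.
Its membrane admittance is the measure
\begin{equation}\label{q}
 q(dx,z)=\int_{[0,1]}y_t(z)\,\nu(dx,dt),\qquad
 y_t(z)=\frac{z}{1-t+tz}.
\end{equation}
Here $y_0=z$ is a patch of standard membrane, $y_1=1$ is a resistor,
and $y_t$ is such a patch in series with a resistor. An atom of $\nu$
is called an \emph{element}. The membrane of~\cite{BD}, with membrane
time $\tau_m$ and Maxwell--Wagner time $\tau_M$, is
\[
 1+\frac{i\omega\tau_m}{1+i\omega\tau_M}
 =(1-w)\,y_1+w\,y_{\tau_M/\tau},\qquad w=\frac{\tau_m}{\tau-\tau_M}.
\]
It is therefore included, with arbitrary spatial variation, whenever
$\tau_m+\tau_M\le\tau$.

A \emph{standard tree} is a cell in which $\nu$ is carried by $t=0$
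and has a positive constant density on each edge. The length and
diameter of a cylinder can be chosen to give any axial resistance and
any membrane area. Standard trees are thus the trees of cylinders
with fixed, uniform $R_i$, $R_m$ and ideal $C_m$, where
$R_mC_m=\tau$.

The voltage $V=G(\cdot,y;z)$ evoked by a unit current at $y$ is the
solution in $H^1(\mathcal T)$ of
\begin{equation}\label{weak}
 E_z(V,f):=\int V'\bar f'\,dx+\int V\bar f\,q(dx,z)=\overline{f(y)}
 \qquad\text{for all }f\in H^1(\mathcal T).
\end{equation}
All the numbers $y_t(z)$ lie in the sector between the arguments $0$
and $\arg z$, whose opening is less than $\pi$. After a rotation,
$E_z$ is therefore bounded and coercive relative to $E_1$, locally
uniformly in $z$ and uniformly over cells. By the Lax--Milgram lemma,
$G$ exists, is symmetric, is holomorphic in $z$, and satisfies
\[
 |G(x,y;z)|^2\le C\,G(x,x;1)\,G(y,y;1),\qquad
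 G(x,x;1)\le C\,|G(x,x;z)|,
\]
with the same uniformity.

The \emph{impedance matrix} at sites $x_1,\dots,x_n$ is
$Z_{ij}(z)=G(x_i,x_j;z)$. A matrix function is \emph{attainable} if
it is a locally uniform limit in $\Omega$ of impedance matrices of
standard trees. By these bounds and Vitali's theorem, pointwise
convergence on a frequency band, or on $z>0$, is enough. We call $Z$
\emph{nondegenerate} if its steady-state value $Z(1)$ is positive
definite and has positive entries. This means that the sites are
electrically distinct and coupled.

We use the following standard representation~\cite[Ch.~6]{SSV}. A
function that is holomorphic in $\Omega$, nonnegative for $z>0$ and
has nonnegative imaginary part in $\HH$ is a positive mixture of the
$y_t$. The input admittance of a subtree has these properties,
because it is the energy of the solution with unit voltage at the
root. Hence \emph{a subtree without sites can be replaced by a
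contribution to $\nu$ at its point of attachment}. Doing so wherever
possible leaves a \emph{skeleton}: a tree whose vertices include the
sites and whose other vertices, called \emph{hidden}, have degree at
least three. For $n\ge2$ it has at most $2n-3$ edges.

\section{Results}

We first state the characterization and prove that its conditions are
necessary. We then identify the limits of standard trees, construct
cells from their responses, and turn to power spectra.

\subsection{Attainable impedance matrices}

Given a number $\ell_e$ for each edge of a tree, write $d_{uv}$ for
their sum along the path from $u$ to $v$, with $d_{uu}=0$.

\begin{theorem}\label{main}
Let $Z$ be a nondegenerate symmetric $n\times n$ matrix function,
holomorphic in $\Omega$ and real for $z>0$. The following are
equivalent.
\begin{enumerate}
\item[\rm(A)] $Z$ is attainable.
\item[\rm(B)] $Z$ is exactly the impedance matrix of a cell.
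\item[\rm(C)] The following three conditions hold.
\begin{enumerate}
\item[\rm(C1)] For $z>0$, $Z(z)$ is positive definite and
$Z(z)^{-1}\one$ has nonnegative entries.
\item[\rm(C2)] No entry of $Z$ vanishes in $\Omega$. There are a
skeleton $S$ and holomorphic functions $\ell_e$ on $\Omega$, positive
for $z>0$ and with $\sinh\ell_e$ zero-free, such that
\[
 Z_{ij}=\sqrt{Z_{ii}}\sqrt{Z_{jj}}\;e^{-d_{ij}}.
\]
\item[\rm(C3)] For each $z\in\HH$ there are angles
$\gamma_v\in[0,\pi]$ at the vertices of $S$, with
$\gamma_i=-\arg Z_{ii}(z)$ at the sites, such that
\begin{gather}
 \Big[e^{-\Re d_{uv}}\sin\Big(\Im d_{uv}
   +\frac{\gamma_u+\gamma_v}{2}\Big)\Big]_{u,v\in S}\succeq0,
   \label{diss}\\
 \gamma_u+\gamma_v\le2\arg\sinh\ell_e
   \quad\text{for each edge }e=uv.\label{lag}
\end{gather}
\end{enumerate}
\end{enumerate}
The cell in {\rm(B)} can be chosen on a skeleton. If $Z$ is rational,
it can be chosen to consist of finitely many elements on a skeleton.
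\end{theorem}

A tree metric determines its skeleton, and the edge lengths are
linear combinations of the distances~\cite{Buneman}. So $S$ and the
$\ell_e$ can be read off from $Z$. The only unknowns in (C3) are the
angles at the hidden vertices, and no relation is required between
the angles chosen at different values of $z$. If $z$ is read as the
Laplace variable, the last sentence of the theorem characterizes the
impedance matrices of finite resistor trees with grounded capacitors
and leaks.

For two sites there is no hidden vertex.

\begin{corollary}\label{two}
Let $Z$ be as in Theorem~\ref{main}, with $n=2$. Then $Z$ is
attainable if and only if it is invertible throughout $\Omega$ and
$Z^{-1}=\left(\begin{smallmatrix}a&-b\\-b&d\end{smallmatrix}\right)$
has these properties: $b$ is zero-free; $a,d\ge b>0$ for $z>0$; and
\[
 \Im Z^{-1}\succeq0,\qquad\arg b\le0\qquad\text{in }\HH.
\]
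\end{corollary}

The last two inequalities say that the cell dissipates energy and
that the transmitted current lags behind the voltage that drives it.

\subsection{Constraints obeyed by every cell}

\begin{lemma}\label{phase}
Let $u''=qu$ on $[0,R]$, with $q$ of the form~\eqref{q} and with
$(u(0),u'(0-))$ equal to $(1,0)$ or $(0,1)$. Then $u\ne0$ on $(0,R]$
for $z\in\Omega$, and $\arg u(R)\ge0$ for $z\in\HH$. Consequently, in
every cell, $G(x,y;\cdot)$ is zero-free and $\arg G\le0$ in $\HH$.
\end{lemma}

\begin{proof}
We have $\bar uu'(x)=\int_0^x|u'|^2+\int_{[0,x]}|u|^2q$, and both
terms lie in the sector between $0$ and $\arg z$. If $u(x)=0$, both
vanish. Then $u\equiv0$ on $[0,x]$, contrary to the initial data. For
$z\in\HH$ we also get $\Im(u'/u)\ge0$, so $\arg u$ increases from $0$
along the cable. This argument is continuous in $z$ and vanishes for
$z>0$, so it is the one fixed by our convention.

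By~\eqref{weak}, $\overline{G(y,y)}=E_z(V,V)$ is nonzero and lies in
the same sector. Reduce the cell to the path from $x$ to $y$. Then
$G(y,y)=G(x,y)\,u(R)$, where $u$ has initial data $(1,0)$.
\end{proof}

We need an elementary identity (cf.~\cite{BLP}). Given nonzero
numbers $\zeta_v$, with chosen square roots, and numbers $\ell_e$
with $\sinh\ell_e\ne0$, put
\begin{equation}\label{Zhat}
 \hat Z_{uv}=\sqrt{\zeta_u}\sqrt{\zeta_v}\,e^{-d_{uv}},
 \qquad u,v\in S.
\end{equation}
Then $\hat Z$ is invertible, its inverse vanishes at pairs of
distinct nonadjacent vertices, and
\begin{equation}\label{inv}
 -(\hat Z^{-1})_{uv}
 =\frac{1}{2\sqrt{\zeta_u}\sqrt{\zeta_v}\,\sinh\ell_e}
 \qquad\text{for }e=uv.
\end{equation}
Indeed, the operator
$f_u\mapsto f_u+\sum_{v\sim u}(e^{-\ell_{uv}}f_u-f_v)/(2\sinh\ell_{uv})$
sends $(e^{-d_{uw}})_u$ to the unit vector at $w$. A neighbor farther
from $w$ contributes $0$, and the neighbor nearer to $w$ contributes
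$-f_u$. If all $\zeta_v$ and $\ell_e$ are positive, then $\hat Z$ is
positive definite, since it stays invertible as the $\ell_e$ increase
to infinity.

Call a symmetric holomorphic matrix function $Y$ on $\Omega$, indexed
by the vertices of $S$, \emph{admissible} if:
\begin{itemize}
\item $Y$ is real and positive definite for $z>0$, and $Y_{uv}=0$ for
distinct nonadjacent $u,v$;
\item for each edge $e=uv$, the function $b_e=-Y_{uv}$ is zero-free
and is positive for $z>0$;
\item $\Im Y\succeq0$ and $\arg b_e\le0$ in $\HH$.
\end{itemize}
Suppose $Y=\hat Z^{-1}$ and $\gamma_v=-\arg\zeta_v$. The matrix
in~\eqref{diss} is $-\Im\hat Z$ up to a positive diagonal scaling.
By this and~\eqref{inv}, the third requirement is equivalent
to~\eqref{diss} and~\eqref{lag}.

\begin{proof}[Proof that {\rm(B)} implies {\rm(C)}]
Reduce the cell to its skeleton, and let $\hat Z$ be the restriction
of $G$ to the vertices. Its entries are zero-free by
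Lemma~\ref{phase}. Its principal submatrices are invertible by
coercivity, and are positive definite for $z>0$. Put
$\zeta_v=\hat Z_{vv}$ and define $\ell_e$ by~\eqref{Zhat} on the
edges. Then $\sinh\ell_e\ne0$, and $\ell_e>0$ for $z>0$.

If $v$ separates $u$ from the source $w$, the voltage at $u$ is a
fixed multiple of the voltage at $v$. Hence
$\hat Z_{uw}\hat Z_{vv}=\hat Z_{uv}\hat Z_{vw}$, which is the
familiar additivity of log-attenuation~\cite{Zador}. It
gives~\eqref{Zhat} for all pairs, and so (C2).

The matrix $Y=\hat Z^{-1}$ sends vertex voltages to injected
currents. Its Hermitian form is the energy $E_z(V,V)$, so
$\Im Y\succeq0$ in $\HH$. On an edge of resistance $R$ we have
$b_e=1/u(R)$, where $u$ has initial data $(0,1)$. Thus $Y$ is
admissible by Lemma~\ref{phase}. Since
$0\le-\arg\zeta_v\le\arg z$ in $\HH$, (C3) follows.

Finally, let $z>0$ and hold all sites at voltage $1$. By the maximum
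principle $V\le1$, so the injected currents $Z^{-1}\one$ are
nonnegative.
\end{proof}

\subsection{Non-ideal cables as limits of standard trees}

\begin{lemma}\label{cont}
Consider cells on one combinatorial tree, with sites at fixed
vertices and each edge parametrized affinely by $[0,1]$. Suppose that
the edge resistances have finite limits and the measures $\nu$ have a
nonzero weak limit. Then the impedance matrices converge to that of
the limiting cell, in which edges of zero resistance are contracted.
\end{lemma}

\begin{proof}
Fix $z>0$ and a root $o$. Let $k(x,y)$ be the resistance of the
common part of the paths from $o$ to $x$ and to $y$. The voltage
$V=G(\cdot,x_j)$ is characterized by
\[
 V(x)=V(o)+k(x,x_j)-\int k(x,y)V(y)\,q(dy,z),\qquad \int V\,q=1.
\]
It is positive, and $|V'|\le1$ because no axial current exceeds the
injected current. These voltages are therefore bounded and
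equicontinuous. The kernels $k$ converge uniformly, so every
subsequential limit solves the limiting equations.
\end{proof}

\begin{proof}[Proof that {\rm(A)} and {\rm(B)} are equivalent]
Assume (B). By Lemma~\ref{cont} we may suppose that $\nu$ consists of
finitely many elements $m\,y_t$ with $t<1$. Each is equivalent to a
bare side branch of resistance $t/m$ that ends in a standard patch of
admittance $mz/(1-t)$. This is the usual circuit of a dendritic
spine~\cite{BR}. Spread each patch over a short edge, and give each
bare edge a small membrane density. Lemma~\ref{cont} now gives (A).

Assume (A). Reduce the approximating trees to their skeletons and
pass to a subsequence of one combinatorial type. Consider one of
these cells at $z=1$, with impedance matrix $\tilde Z$ and voltages
$V_i=G(\cdot,x_i;1)$. The voltage $V_1$ decreases away from $x_1$,
and every point lies on a path from $x_1$ to a site. Since
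$\int V_1\,d\nu=1$, the total mass of $\nu$ lies between
$1/\tilde Z_{11}$ and $1/\min_j\tilde Z_{1j}$.

On the path from $x_1$ to $x_j$, of resistance $R$, the Wronskian
$V_1V_j'-V_jV_1'$ is constant. Evaluation at $x_1$ shows that it
equals $\tilde Z_{1j}$. Therefore
\[
 \frac{\tilde Z_{jj}}{\tilde Z_{1j}}
 \ge\int_0^R\Big(\frac{V_j}{V_1}\Big)'dx
 \ge R\,\frac{\tilde Z_{1j}}{\tilde Z_{11}^2}.
\]
Since $Z(1)$ has positive entries, the resistances stay bounded, and
the masses stay bounded above and away from zero. Lemma~\ref{cont}
applies to a subsequence and gives (B). No two sites merge, because
$Z(1)$ is invertible.
\end{proof}

\subsection{Construction of a cell from its response}

The first step is to make the separate choices in (C3) consistent.
The following lemma is proved in Appendix~1.

\begin{lemma}\label{select}
If {\rm(C2)} and {\rm(C3)} hold, then $Z$ is the block of $Y^{-1}$
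indexed by the sites, for some admissible $Y$.
\end{lemma}

Next we realize a single rational edge. This is an RC form of
Fujisawa's theorem~\cite{Fujisawa}, and the proof uses the classical
method of shifting zeros by removing a series element. Write
$L=\left(\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right)$.

\begin{lemma}\label{ladder}
Let $R>0$, and let
\begin{equation}\label{rat}
 Y=\begin{pmatrix}a&-b\\-b&d\end{pmatrix}
  =\frac{L}{R}+\sum_j\frac{z}{1+T_jz}\,K_j
\end{equation}
be a finite sum with distinct $T_j\ge0$ and real $K_j\succeq0$.
Suppose $b$ is zero-free in $\Omega$ and $\arg b\le0$ in $\HH$. Then
$Y$ is the admittance matrix at the ends of a cable of resistance $R$
that carries finitely many elements.
\end{lemma}

\begin{proof}
We use induction on the number $N$ of finite poles of $b$. The zeros
and poles of $b$ are negative. For almost every $\lambda>0$, the
number $-\pi^{-1}\arg b(-\lambda+i0)$ counts the poles minus the
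zeros in $(-\lambda,0)$. The hypothesis on $b$ is thus equivalent,
after relabeling, to
\[
 b=\frac1R\prod_{k=1}^N\frac{1+U_kz}{1+T_kz},\qquad
 T_1>\dots>T_N>0,\quad U_1\ge\dots\ge U_N\ge0,\quad U_k\le T_k.
\]
In particular $b$ is bounded at infinity. Every other term
of~\eqref{rat} has a diagonal $K_j$. Such a term represents elements
at the two ends, and we remove it. If $N=0$, a bare resistor remains.

Otherwise $a=R^{-1}+\sum_{k\le N}c_kz/(1+T_kz)$ with all $c_k>0$. At
$z=-1/T$ this equals $R^{-1}+\sum c_k/(T_k-T)$, which increases with
$T$ between its poles. For $0\le x\le1/a(\infty)<R$ it follows that
\[
 1-xa=\Big(1-\frac xR\Big)\prod_{k=1}^N\frac{1+T_k(x)z}{1+T_kz}.
\]
Here $T_1(x)>\dots>T_N(x)\ge0$ are continuous, $T_k(0)=T_k$, and
$T_N(1/a(\infty))=0$. There is thus a least $x$ at which $T_k(x)=U_k$
for some $k$. At this $x$ we still have $T_j(x)\ge U_j$ for all $j$.

The matrix $Y$ results from placing a series resistance $x$ at the
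first end of
\[
 Y_x=\frac1{1-xa}\begin{pmatrix}a&-b\\-b&d(1-xa)+xb^2\end{pmatrix}.
\]
If $I=YV$ and $\tilde V=V-xI_1e_1$, then $I=Y_x\tilde V$ and
$\tilde V^*I=V^*I-x|I_1|^2$. The map $V\mapsto\tilde V$ is invertible
in $\HH$, so $\Im Y_x\succeq0$ there. Also $Y_x$ is real rational,
its finite poles are negative, and $Y_x(0)=L/(R-x)$. Its partial
fraction expansion therefore has the form~\eqref{rat}. Finally,
\[
 \frac{b}{1-xa}=\frac1{R-x}\prod_{k=1}^N\frac{1+U_kz}{1+T_k(x)z}
\]
is zero-free in $\Omega$, has nonpositive argument in $\HH$, and has
fewer than $N$ poles. The induction hypothesis applies to $Y_x$.
\end{proof}

To pass from general to rational responses, we must approximate $b$
without increasing the dissipation that it requires. Let
$J\subset(0,\infty)$ be a compact interval. For bounded $\xi\ge0$
supported in $J$, put
\[
 b_\xi(z)=\exp\Big(-\int_J\frac{z}{z+\lambda}\,
   \frac{\xi(\lambda)}{\lambda}\,d\lambda\Big).
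\]
This function is zero-free in $\Omega$, and $\arg b_\xi\le0$ in
$\HH$. If $\xi$ is H\"older continuous on $\mathbb R$, or if $b_\xi$
is rational with simple poles, there is a real signed measure
$\mu_\xi$ on $J$ such that
\[
 b_\xi(z)=1-\int_J\frac{z}{z+\lambda}\,\mu_\xi(d\lambda).
\]
The next lemma is proved in Appendix~2.

\begin{lemma}\label{quant}
Let $\xi\ge0$ be H\"older continuous on $\mathbb R$ and supported in
$J$. There are integer-valued step functions $\xi_k\ge0$, supported
in $J$, such that $b_{\xi_k}$ is rational with simple poles and both
$\mu_{\xi_k}\to\mu_\xi$ and $|\mu_{\xi_k}|\to|\mu_\xi|$ weakly.
\end{lemma}

\begin{proposition}\label{synth}
Let $Y$ be admissible, and let $Z$ be the block of $Y^{-1}$ indexed
by the sites. If $Z^{-1}\one\ge0$ for $z>0$, then $Z$ is attainable.
\end{proposition}

\begin{proof}
\emph{Smoothing.} For $0<\varepsilon<1$, put
\[
 J=[\varepsilon,1/\varepsilon],\qquad
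 \phi(z)=\frac{z+\varepsilon}{1+\varepsilon z},\qquad
 \sigma(z)=\phi\big(\phi(z)^{1-\varepsilon}\big).
\]
The map $\phi$ sends the Riemann sphere slit along $-J$ onto
$\Omega$. Hence $\sigma$ sends this slit sphere into a compact subset
of $\Omega$. It maps $\HH$ into $\HH$, is positive at real points off
the slit, and is H\"older continuous up to each side of the slit.
Since $\sigma(z)\to z$ as $\varepsilon\to0$, it suffices to attain
$Z\circ\sigma$.

\emph{Normalization.} At the point $\sigma(0)>0$, the matrix $Y$ is
positive definite and irreducible, with nonpositive off-diagonal
entries. Its inverse therefore has positive entries. Apply this
inverse to the vector that equals $Z^{-1}\one$ at the sites and $0$
elsewhere. The result is a positive vector $h$, equal to $1$ at the
sites. Put $W=\diag(h)\,(Y\circ\sigma)\diag(h)$. Then $W(0)\one\ge0$,
and the site block of $W^{-1}$ is $Z\circ\sigma$.

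Cauchy's formula, applied to $W$ and to $\log(-W_{uv})$, gives
\[
 W(z)=W(0)+\int_J\frac{z}{z+\lambda}\,M(\lambda)\,d\lambda,\qquad
 -W_{uv}=\beta_e\,b_{\xi_e}\quad(e=uv).
\]
Here $M(\lambda)=\Im W(-\lambda+i0)/(\pi\lambda)\succeq0$ is
continuous and $\beta_e>0$. Each $\xi_e\ge0$ is H\"older continuous
and vanishes at the ends of $J$. Comparing the two formulas gives
$M_{uv}\,d\lambda=\beta_e\mu_{\xi_e}$.

\emph{Sharing the dissipation among the edges.} Fix $\eta>0$. Let
$\tilde M(\lambda)$ have diagonal entries $M_{uu}+\eta$ and
off-diagonal entries $-|M_{uv}|$. Because $S$ is a tree, $\tilde M$
is conjugate to $M+\eta I$ by a diagonal matrix of signs, and so is
positive definite. Its off-diagonal entries are nonpositive, so
$p=\tilde M^{-1}\one$ is a positive vector, continuous in $\lambda$.
It satisfies
\begin{equation}\label{share}
 M_{uu}+\eta=\frac1{p_u}+\sum_{v\sim u}|M_{uv}|\,\frac{p_v}{p_u}.
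\end{equation}
Apply Lemma~\ref{quant} to $\xi_e$, and let $\mu_{e,k}$ be the
resulting measures multiplied by $\beta_e$. For $e=uv$, the matrix
\[
 \beta_eL+\int_J\frac{z}{z+\lambda}
 \begin{pmatrix}(p_v/p_u)\,|\mu_{e,k}|&\mu_{e,k}\\
 \mu_{e,k}&(p_u/p_v)\,|\mu_{e,k}|\end{pmatrix}(d\lambda)
\]
satisfies the hypotheses of Lemma~\ref{ladder}, so a cable realizes
it. Join these cables along $S$. At each vertex $u$, add the membrane
admittance
\[
 (W(0)\one)_u+\int_J\frac{z}{z+\lambda}\,\frac{d\lambda}{p_u(\lambda)}.
\]
We obtain a cell. By~\eqref{share} and Lemma~\ref{quant}, its vertex
admittance matrix tends, as $k\to\infty$, to
$W+\eta I\int_Jz(z+\lambda)^{-1}d\lambda$. Invert for $z>0$ and let
$\eta\to0$. Since (B) implies (A), $Z\circ\sigma$ is attainable.
\end{proof}

Lemma~\ref{select} and Proposition~\ref{synth} show that (C) implies
(A). The rational case of Theorem~\ref{main} is proved in Appendix~3.
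The conditions of Corollary~\ref{two} say that $Z^{-1}$ is admissible
and that (C1) holds. They are sufficient by Proposition~\ref{synth},
and necessary by the proof that (B) implies (C).

Testing the sites in pairs is not enough. Take $n=3$ and
\[
 Y=Z^{-1}=4I-\one\one^{\!\top}+y\,ww^{\!\top},\qquad
 w=(1,2,3)^{\!\top},\qquad y=\frac{\eta z}{1+z},
\]
with $\eta>0$ small. Eliminating site $k$ leaves the matrix
$\frac43(I+L)+\tilde y\,\tilde w\tilde w^{\!\top}$, where
$\tilde y=y/(1+yw_k^2/3)$ and $\tilde w_i=w_i+w_k/3$. It satisfies
Corollary~\ref{two}, so every pair is attainable. All $Y_{ij}$ are
nonzero, so a skeleton for the triple would be a star with a hidden
center. The admittance at site~2 with the center grounded would then
be $Y_{22}-Y_{12}Y_{23}/Y_{13}=4-y+O(y^2)$. This decreases with
$z>0$, whereas every mixture of the $y_t$ is nondecreasing. The
triple is therefore not attainable.

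\subsection{Power spectra of voltage noise}

Suppose that finitely many independent current sources, at points
$x_j$, have power spectra $w_jS_I(\omega)$ with $w_j\ge0$. The
voltage at $x_0$ then has spectrum $S_I(\omega)F(\omega)$, with
\emph{gain}
\[
 F(\omega)=\sum_jw_j\,|G(x_0,x_j;1+i\omega\tau)|^2.
\]

\begin{theorem}\label{psd}
Let $0\le\omega_1<\omega_2\le\infty$. A finite function $F$ on
$(\omega_1,\omega_2)$ is a pointwise limit of gains of standard trees
if and only if
\begin{equation}\label{gauss}
 F(\omega)=\int_{[0,\infty)}e^{-r\omega^2}\,\Pi(dr)
\end{equation}
for a positive measure $\Pi$. The same holds for gains of arbitrary
cells.
\end{theorem}

\begin{proof}
Consider any cell. By Lemma~\ref{phase}, the function
$\psi(s)=-\log G(x_0,x_j;1+\tau s)$ is holomorphic off
$(-\infty,-1/\tau]$ and has $\Im\psi\ge0$ in $\HH$. (For
one-dimensional diffusions, this property goes back to
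Yamazato~\cite{Yamazato}.) Its Nevanlinna representation is
\[
 \psi(s)=\psi(0)+\kappa s+\int\frac{s}{s+\lambda}\,\rho(d\lambda),
 \qquad\kappa\ge0,\quad\rho\ge0.
\]
Hence
\[
 \Re\psi(i\omega)-\psi(0)
 =\int\frac{\omega^2}{\omega^2+\lambda^2}\,\rho(d\lambda)
\]
is a Bernstein function of $\omega^2$. If $g$ is a Bernstein
function, then $e^{-2g}$ is the Laplace transform of a positive
measure~\cite[Ch.~3]{SSV}. So every gain has the form~\eqref{gauss}.

This form passes to pointwise limits. For each $\omega_0$ in the
band, the measures $e^{-r\omega_0^2}\Pi_k(dr)$ have bounded mass.
Along a vaguely convergent subsequence of the $\Pi_k$, the integrals
therefore converge at every $\omega>\omega_0$.

Conversely, \eqref{gauss} is a locally uniform limit of finite
positive combinations of functions $(1+r\omega^2/N)^{-N}$, with $N$
as large as we wish. Choose $T\ge0$ with $\tau T/(1+T)=\sqrt{r/N}$.
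Such a function is then a multiple of $|1+Tz|^{-2N}$. Connect $x_0$
to ground by a unit resistor, and attach one chain of $N$ stages for
each term. Stage $k$ consists of a series resistance $\eta^{-k}$
followed by a patch of admittance $\eta^kTz$. As $\eta\to0$, each
stage multiplies the voltage by $(1+Tz)^{-1}+O(\eta)$, and each chain
loads $x_0$ by $O(\eta)$. The transfer impedance from the end of the
chain to $x_0$ thus tends to $(1+Tz)^{-N}$. Place one source at the
end of each chain, and use that (B) implies (A).
\end{proof}

Exponential synaptic currents have
$S_I\propto(1+\omega^2\tau_S^2)^{-1}$. An exact power law
$\omega^{-\alpha}$ then requires the gain
$\omega^{-\alpha}+\tau_S^2\omega^{2-\alpha}$. This has the
form~\eqref{gauss} for every $\alpha\ge2$, including $\alpha=2.5$.

Unequal source strengths are not needed for this exponent. For
independent sources spread uniformly over the membrane of a standard
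tree, \eqref{weak} gives the gain
$\int|G(x_0,x)|^2d\nu=-\Im G(x_0,x_0)/\Im z$. The scalar function
$\int_0^\Lambda\sqrt\lambda\,(z+\lambda)^{-1}d\lambda$ is attainable
by Theorem~\ref{main}. As $\Lambda\to\infty$, the corresponding gain
tends to $\pi/(2\Re\sqrt z)$, which falls off as $\omega^{-1/2}$.

Theorem~\ref{psd} also gives tests at real frequencies. For example,
a nonzero gain is log-convex in $\omega^2$. The slope
$-d\log F/d\log\omega$ can therefore at most quadruple in one octave,
whatever the morphology and the Maxwell--Wagner times.

\section{Discussion}

We have described the nondegenerate impedance matrices that passive
trees can approximate. The description gives an equivalent cable for
any number of electrodes. Seen from $n\ge2$ distinct sites, a passive
tree, or a nondegenerate limit of such trees, is a non-ideal cable
with at most $2n-3$ segments. Every matrix that passes the test (C)
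arises in this way.

For the hypothesis of~\cite{BD}, this has two consequences. The
Maxwell--Wagner element is the natural way to represent unresolved
branches, even if the membrane itself is ideal. For the same reason,
impedance measurements of finite precision on a bounded band cannot
establish that a membrane is non-ideal unless the geometry is
constrained independently. Our approximating trees may have very thin
or very numerous branches, and we give no bound on their size. The
results therefore do not contradict the simulations of reconstructed
cells in~\cite{BD}. They show that the exponents found there reflect
the morphologies and inputs used, rather than the cable equation
alone.

Condition (C) concerns the analytic continuation of the data. We have
not turned it into a procedure for finitely many noisy measurements.
Resonant conductances and electrical loops are outside the model, and
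Theorem~\ref{psd} does not cover correlated sources.

In conclusion, a nondegenerate response that violates (C) cannot be
repaired by changing the morphology or by making the capacitors
non-ideal in the sense of~\eqref{q}. A response that satisfies (C)
can be matched to any accuracy by a tree with an ideal membrane.

\appendix
\section*{Appendix 1: Impedances at the hidden branch points}

We prove Lemma~\ref{select}. By~\eqref{Zhat} and~\eqref{inv}, it
suffices to find harmonic functions $\gamma_v$ on $\Omega$ that
vanish for $z>0$ and satisfy (C3) throughout $\HH$. We can then take
$\zeta_i=Z_{ii}$ at the sites, and $\zeta_v=e^{f_v}$ at hidden
vertices, where $f_v$ is holomorphic and $\Im f_v=-\gamma_v$. We may
assume that there is a hidden vertex.

For $z\in\HH\cup(0,\infty)$, let $\Gamma(z)\subset[0,\pi]^S$ be the
set of angle vectors allowed by (C3). These sets are nonempty and
compact, and their graph is closed. For $z>0$, \eqref{lag} gives
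$\Gamma(z)=\{0\}$.

\emph{For fixed $z$ and hidden $v$, the values $\gamma_v=0$ and
$\gamma_v=\pi$ cannot both occur in $\Gamma(z)$.} In either case the
diagonal entry $\sin\gamma_v$ of~\eqref{diss} vanishes. Its whole row
then vanishes, and in particular
\[
 \sin\Big(\Im d_{1v}+\frac{\gamma_1+\gamma_v}2\Big)=0.
\]
Since $\gamma_1$ is fixed by $z$, this cannot hold for both values.

Let $D_N=\{1/N<|z|<N,\ 0<\arg z<\pi-1/N\}$. Choose a Borel selection
$\gamma(z)\in\Gamma(z)$ on $\partial D_N$, for instance the
lexicographically least element. Extend it to $D_N$ by the Poisson
integral. At the sites this recovers $-\arg Z_{ii}$. The bounds
$0\le\gamma_v\le\pi$ and~\eqref{lag} persist in $D_N$, since they
compare bounded harmonic functions. Define $\zeta_v$ and $\hat Z$ in
$D_N$ as above. To prove~\eqref{diss}, we must exclude singular
boundary contributions to $\Im\hat Z$.

Identify $\overline{D_N}$ with the closed unit disc by a conformal
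map, and fix a hidden $v$. By the observation above, the closedness
of the graph and compactness, there is $\delta>0$ with the following
property. Near each boundary point, $\gamma_v$ takes its values
either in $[0,\pi-4\delta]$ or in $[4\delta,\pi]$. A partition of
unity gives a continuous function within $\pi/2-2\delta$ of
$\gamma_v$ on the circle. Approximating it by a trigonometric
polynomial gives a complex polynomial $P$ with
\[
 |\gamma_v-\Im P|\le\pi/2-\delta
\]
on the circle, and hence in the disc. The function $g=\zeta_ve^P$
therefore satisfies $|g|\le\Re g/\sin\delta$. Since $\Re g$ is
harmonic, $g$ belongs to the Hardy space $\mathcal H^1$, and so does
$\zeta_v$.

The functions $Z_{ii}$ and $e^{-d_{uv}}$ are bounded on $D_N$, and
$2|\zeta_u\zeta_v|^{1/2}\le|\zeta_u|+|\zeta_v|$. So every entry of
$\hat Z$ is in $\mathcal H^1$. Such functions are the Poisson
integrals of their boundary values~\cite[Ch.~3]{Duren}. By the choice
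of $\gamma$, these values satisfy $-\Im\hat Z\succeq0$ almost
everywhere. Hence $-\Im\hat Z\succeq0$ in $D_N$, which
is~\eqref{diss}.

We have shown that $\gamma(z)\in\Gamma(z)$ throughout $D_N$.
By~\eqref{lag}, $\gamma$ tends to zero on $(1/N,N)$, so it extends
across this segment by odd reflection. The resulting harmonic
functions are bounded by $\pi$. As $N\to\infty$, a subsequence
converges locally uniformly in $\Omega$, and the limit has the
required properties.\qed

\section*{Appendix 2: Rational approximation of the transfer admittance}

We prove Lemma~\ref{quant} by two successive approximations. A
diagonal argument combines them, because weak convergence is
metrizable on bounded sets of measures on $J$.

\subsection*{Flattening near the integers}

For $0<\eta<1/4$, let $\chi_\eta$ equal $j$ on $[j-\eta,j+\eta]$ for
each integer $j$, and be linear in between. The functions
$\chi_\eta\circ\xi$ have bounded H\"older norms and tend uniformly to
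$\xi$ as $\eta\to0$. They therefore converge in a H\"older norm of
smaller exponent. By the Plemelj--Privalov theorem~\cite{Musk}, the
boundary values of a Cauchy integral depend continuously on its
density in such a norm. The densities of $\mu_{\chi_\eta\circ\xi}$
thus converge uniformly to that of $\mu_\xi$.

We may now assume that every point has a neighborhood on which
$j\le\xi\le j+1$ for some integer $j\ge0$.

\subsection*{Rounding}

Divide $J$ into $k$ equal intervals. If $\xi$ has mean $m$ on one of
them, let $\xi_k$ equal $\lceil m\rceil$ on an initial part and
$\lfloor m\rfloor$ on the rest, with the same mean. Then $b_{\xi_k}$
is rational, and $\xi_k\to\xi$ in the weak-$*$ topology of
$L^\infty$. Write $\xi_\infty=\xi$.

Each point of $J$ lies in a bounded open interval
$I\subset(0,\infty)$ on which $j\le\xi_k\le j+1$, for one integer $j$
and all large $k\le\infty$. Factor
\[
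 b_{\xi_k}=h_ks_k,\qquad
 s_k(z)=\exp\int_I\frac{\xi_k(\lambda)-j}{z+\lambda}\,d\lambda.
\]
In $\HH$ we have $-\pi\le\arg s_k\le0$. Hence
\[
 s_k(z)=1+\int\frac{\rho_k(d\lambda)}{z+\lambda},
\]
where $\rho_k$ is a positive measure on $\bar I$ of mass at most
$|I|$. Since $s_k\to s_\infty$, we have $\rho_k\to\rho_\infty$
weakly.

Because $j$ is an integer, $\exp(j\int_I(z+\lambda)^{-1}d\lambda)$ is
rational. So $h_k$ continues holomorphically across $-I$, and is real
and nonzero there. Moreover $h_k\to h_\infty$ locally uniformly on
$-I$. It follows that the poles of $b_{\xi_k}$ in $-I$ are simple.
Stieltjes inversion gives, on $I$ and for large $k\le\infty$,
\[
 \lambda\,\mu_{\xi_k}(d\lambda)=h_k(-\lambda)\,\rho_k(d\lambda),\qquad
 \lambda\,|\mu_{\xi_k}|(d\lambda)=|h_k(-\lambda)|\,\rho_k(d\lambda).
\]
Both measures therefore converge against continuous functions with
compact support in $I$. A finite partition of unity over $J$
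completes the proof.\qed

\section*{Appendix 3: Exact synthesis of rational responses}

Let $Z$ be rational and satisfy (B). For $n=1$, use the partial
fraction expansion of $1/Z$. For $n\ge2$, let $\hat Z$ be the vertex
impedance matrix of a realizing cell on a skeleton. We first show
that $\hat Z$ is rational.

Since $-\Im\hat Z\succeq0$ in $\HH$, the matrix $\hat Z$ has finite
boundary values almost everywhere on $\mathbb R$, with nonzero
diagonal. At a site $i$, the boundary value of $Z_{ii}$ is real.
Row $i$ of $\Im\hat Z$ therefore vanishes, so every $\hat Z_{iv}$ has
real boundary values.

Let $v$ be hidden and let $i$ be any site. Choose sites $j,k$ such
that $i,j,k$ lie in three different branches at $v$. Then
\[
 \hat Z_{iv}^2/\hat Z_{vv}=Z_{ij}Z_{ik}/Z_{jk}=:r
\]
is rational. The boundary values of $\hat Z_{vv}$ are thus real and
have the sign of $r$. So the bounded harmonic function
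$-\arg\hat Z_{vv}$ has boundary values $0$ and $\pi$, with finitely
many jumps. Consequently $\hat Z_{vv}$ is a constant times a finite
product of factors $(z+\lambda)^{\pm1}$.

Now $\hat Z_{iv}^2=r\hat Z_{vv}$ is rational, has only real zeros and
poles, and is nonnegative on $\mathbb R$. All its zeros and poles
have even order, so $\hat Z_{iv}$ is rational. For two hidden
vertices $u,v$, choose a site $i$ such that $u$ lies between $i$ and
$v$. Then $\hat Z_{uv}=\hat Z_{iv}\hat Z_{uu}/\hat Z_{iu}$ is
rational too.

The admissible matrix $Y=\hat Z^{-1}$ is therefore rational. It is
positive and nondecreasing for $z>0$, so it has no pole at $0$. Hence
\[
 Y(z)=Y(0)+\sum_j\frac{z}{1+T_jz}\,K_j,\qquad T_j\ge0,\quad
 K_j\succeq0.
\]
The maximum principle gives $Y(0)\one\ge0$. Also $b_e(0)>0$, since
$\arg b_e\le0$ in $\HH$ makes $b_e$ nonincreasing for $z>0$. Thus
$Y(0)$ is the sum of the edge blocks $b_e(0)L$ and nonnegative leaks
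at the vertices.

Each $K_j$ vanishes at pairs of distinct nonadjacent vertices.
Cholesky elimination from the leaves inward writes it as a sum of
positive semidefinite $2\times2$ blocks, one for each edge. Collecting
terms gives, for every edge, a matrix that satisfies the hypotheses
of Lemma~\ref{ladder}. The resulting cables and the vertex leaks
realize $Y$, and hence $Z$, with finitely many elements.\qed

\begin{thebibliography}{99}
\small

\bibitem{Rall} Rall, W. 1995. {\it The Theoretical Foundation of
Dendritic Function} (I. Segev, J. Rinzel and G.M. Shepherd, eds). MIT
Press, Cambridge MA.

\bibitem{BD} B\'edard, C. and A. Destexhe. 2008. A modified cable
formalism for modeling neuronal membranes at high frequencies. {\it
Biophys. J.} {\bf 94}: 1133--1143. arXiv:0705.3759.

\bibitem{Pettersen} Pettersen, K.H., H. Lind\'en, T. Tetzlaff and
G.T. Einevoll. 2014. Power laws from linear neuronal cable theory.
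{\it PLoS Comput. Biol.} {\bf 10}: e1003928. arXiv:1305.2332.

\bibitem{Gomes} Gomes, J.-M., C. B\'edard, S. Valtcheva, M. Nelson,
V. Khokhlova, P. Pouget, L. Venance, T. Bal and A. Destexhe. 2016.
Intracellular impedance measurements reveal non-ohmic properties of
the extracellular medium around neurons. {\it Biophys. J.} {\bf 110}:
234--246.

\bibitem{Barbour} Barbour, B. 2016. Analysis of claims that the brain
extracellular impedance is high and non-resistive. arXiv:1612.08457.

\bibitem{KK} Kac, I.S. and M.G. Krein. 1974. On the spectral
functions of the string. {\it Amer. Math. Soc. Transl. (2)} {\bf
103}: 19--102.

\bibitem{Fujisawa} Fujisawa, T. 1955. Realizability theorem for
mid-series or mid-shunt low-pass ladders without mutual induction.
{\it IRE Trans. Circuit Theory} {\bf 2}: 320--325.

\bibitem{PRT} Pivovarchik, V., N. Rozhenko and C. Tretter. 2013.
Dirichlet--Neumann inverse spectral problem for a star graph of
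Stieltjes strings. arXiv:1301.3408.

\bibitem{Eckhardt} Eckhardt, J. 2013. An inverse spectral problem for
a star graph of Krein strings. arXiv:1305.2486.

\bibitem{SSV} Schilling, R.L., R. Song and Z. Vondra\v{c}ek. 2012.
{\it Bernstein Functions: Theory and Applications}, 2nd ed. De
Gruyter, Berlin.

\bibitem{Buneman} Buneman, P. 1971. The recovery of trees from
measures of dissimilarity. In {\it Mathematics in the Archaeological
and Historical Sciences}, Edinburgh University Press, 387--395.

\bibitem{BLP} Bapat, R.B., A.K. Lal and S. Pati. 2006. A $q$-analogue
of the distance matrix of a tree. {\it Linear Algebra Appl.} {\bf
416}: 799--814.

\bibitem{Zador} Zador, A.M., H. Agmon-Snir and I. Segev. 1995. The
morphoelectrotonic transform: a graphical approach to dendritic
function. {\it J. Neurosci.} {\bf 15}: 1669--1682.

\bibitem{BR} Baer, S.M. and J. Rinzel. 1991. Propagation of dendritic
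spikes mediated by excitable spines: a continuum theory. {\it J.
Neurophysiol.} {\bf 65}: 874--890.

\bibitem{Yamazato} Yamazato, M. 1990. Hitting time distributions of
single points for 1-dimensional generalized diffusion processes. {\it
Nagoya Math. J.} {\bf 119}: 143--172.

\bibitem{Duren} Duren, P.L. 1970. {\it Theory of $H^p$ Spaces}.
Academic Press, New York.

\bibitem{Musk} Muskhelishvili, N.I. 1953. {\it Singular Integral
Equations}. Noordhoff, Groningen.

\end{thebibliography}
\end{document}
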